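\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\spn}{span}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\bm R}
\newcommand{\Rdb}{\bm R^{\mathrm{db}}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\al}{\bm\alpha}
\newcommand{\adb}{\bm\alpha^{\mathrm{db}}}

\title{\textbf{Sharp Conditioning of the Discrete Inverse Laplace Transform
with and without Detailed Balance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On equidistant grids, the analytic continuation of imaginary-time data becomes a
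least-squares problem with the matrix $(\exp(-s_it_j))$, where $s_i\in[0,\beta]$ and
$t_j\in[-\mu,\mu]$. The known upper and lower bounds on its condition number differ by a
factor that is exponential both in the number of unknowns and in $\beta\mu$.
We close this gap. For every $\beta\mu>0$, and whenever there are at least as many samples
as unknowns, we give an elementary expression that equals the condition number up to
absolute constant factors. We also find the exact asymptotics of the smallest singular
value, including the constant, when the number of unknowns tends to infinity and the
product of the two grid spacings tends to zero. Both results are proved for the
detailed-balanced discretization as well. At equal resolution, detailed balance changes the
smallest singular value by a factor of at most $2\sqrt2$. Up to absolute constants, it
divides the condition number by $\exp(\beta\mu)/\sqrt{\min\{N,1+\beta\mu\}}$, where $N+1$ is
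the number of samples in $[0,\beta]$.
\end{abstract}

\section{Introduction}

Quantum Monte Carlo simulations at inverse temperature $\beta$ give access to a spectral
function $S$ only through its two-sided Laplace transform
\[
F(s)=\int_{-\infty}^\infty \exp(-st)S(t)\,dt,\qquad s\in[0,\beta].
\]
Recovering $S$ is known as the \emph{analytic continuation} (AC) problem. Sampling $F$ at
$N+1$ equidistant points, and representing $S$ on $n+1$ equidistant points of $[-\mu,\mu]$,
leads to the regression matrix
\begin{equation}\label{eq:R}
R_{i,j}=\exp(-s_it_j),\qquad s_i=\frac{\beta i}{N},\qquad t_j=-\mu+\frac{2\mu j}{n},
\qquad 0\le i\le N,\quad 0\le j\le n .
\end{equation}
We assume $N\ge n\ge1$ throughout and write $L=\beta\mu$. Hofmann, Chuna, Dornheim and Hecht
\cite[Theorem~3.1]{HCDH}, who write $n_s,n_t$ for $N,n$, proved that the spectral condition
number satisfies
\begin{equation}\label{eq:old}
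\frac{1}{\sqrt2\,n^{1/4}}\Big(\frac nL\Big)^{n}\le\kappa(\R)\le
\sqrt{\frac{(n+1)(N+1)}{q_0}}\;e^{3L}\Big(\frac{2eN}{Lq_0}\Big)^{n},
\qquad q_0=\Big\lfloor\frac{N+1}{n+1}\Big\rfloor .
\end{equation}
They gave similar bounds \cite[Theorem~4.1]{HCDH} for the matrix $\Rdb$ obtained by imposing
detailed balance, $S(-t)=\exp(-\beta t)S(t)$.

The two sides of \eqref{eq:old} differ by a factor of at least $e^{3L}(2e)^n$, and the lower
bound is trivial for $n\le L$. These bounds therefore leave open the true growth rate, the
value of oversampling, and the gain from detailed balance.

We answer these questions. Theorems~\ref{thm:gen} and~\ref{thm:db} determine $\kappa(\R)$ and
$\kappa(\Rdb)$ up to absolute constants, simultaneously in $N$, $n$ and $L$. They also give
asymptotically exact formulas for the smallest singular values as $n\to\infty$ and
$L/(nN)\to0$. For example, if $L$ is fixed and $n\to\infty$, then
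\begin{equation}\label{eq:preview}
\kappa(\R)\sim\frac{\|\mathcal E_L\|}{2\pi}\Big(\frac{2en}{L}\Big)^n\quad\text{if }N=n,
\qquad
\kappa(\R)\sim\frac{\|\mathcal E_L\|\,n^{1/4}}{\pi^{3/4}}\Big(\frac{4n}{L}\Big)^n
\quad\text{if }\frac{N}{n^{3/2}}\to\infty .
\end{equation}
Here $\mathcal E_L:L^2(-1,1)\to L^2(0,1)$ is the integral operator with kernel $e^{Lst}$.

Section~\ref{sec:lattice} rewrites the problem on a hyperbolic lattice and reduces it to a
single point evaluation. Section~\ref{sec:gen} treats the general AC problem,
Section~\ref{sec:db} the detailed-balanced one, and Section~\ref{sec:concl} concludes. The
two theorems are proved in the appendices.

\subsection{Mathematical presentation of the problem}

We write $A\lesssim B$ or $A=O(B)$ if $|A|$ is at most an absolute constant times $B$, and
$A\asymp B$ if $A\lesssim B\lesssim A$. We write $A\sim B$ if $A/B\to1$. Put
\[
\eta=\frac{L}{nN},\qquad \lambda=N\eta=\frac Ln,\qquad M=N+1,\qquad
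C=\cosh\frac\lambda2,\qquad Y=\sinh\frac\lambda2 .
\]
Thus $2\eta$ is the product of the two grid spacings. For $0\le k\le N$, let
\begin{equation}\label{eq:defs}
\gamma_k=\frac{\cosh(M\eta/2)}{\cosh(k\eta/2)},\qquad a_k=\sqrt{\gamma_k^2-1},\qquad
d_k=\sqrt{C^2+a_k^2},\qquad \theta_k=\arsinh\frac{C}{a_k}.
\end{equation}
The results are expressed through the two sums
\begin{equation}\label{eq:sums}
\Theta=\sum_{k=1}^n\theta_k,\qquad W=\sum_{k=1}^n\frac{C\gamma_k^2}{d_k^3}.
\end{equation}
The \emph{fine-grid limit} means any sequence of parameters with $n\to\infty$ and $\eta\to0$.
It places no further restriction on $N\ge n$ or on $L$. In particular, it covers every
sequence with $n\to\infty$ and $L=o(n^2)$.

\subsection{Related work}

The closest work is \cite{HCDH}, from which we take both matrices, their Vandermonde
structure, and the comparison at equal resolution. Its upper bounds rest on Lagrange
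interpolation in the manner of Gautschi \cite{Gautschi}, which we also use for coarse grids.
Beckermann \cite{Beckermann} determined, up to polynomial factors, the best conditioning of
real Vandermonde matrices when the nodes may be chosen freely. Shah and Urschel \cite{SU}
recently found the rate and the polynomial factor for square contiguous Fourier submatrices,
which correspond to imaginary $\eta$. They also give exponential rates for square
Vandermonde-like matrices with regularly distributed nodes, and leave the rectangular case
open. The singular values of the continuous AC kernel are studied in \cite{KCP,Misawa,Ohzeki}.

The Gram matrix $\R^\top\R$ is a Hankel moment matrix. For a fixed measure on an interval
satisfying a Szeg\H{o} condition, the smallest eigenvalue of such matrices was found by
Szeg\H{o} \cite{Szego36} and by Widom and Wilf \cite{WW}. We borrow their idea of localizing
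at one point of the unit circle. Their theorems do not apply here, because our measure is
discrete, may have as few as $n+1$ atoms, and has a support and a weight that vary with $n$.

We handle this by comparison with an exactly solvable weight. Its orthogonal polynomials are
of the $q$-Racah type of Askey and Wilson \cite{AW}, and we derive what we need about them.
The ratio of the two weights is unbounded as $\lambda\to\infty$. We control it by a parity
argument, by moment estimates, and by Szeg\H{o}'s extremal problem on the circle
\cite{SzegoBook}. Our treatment of the recurrence is a version of the discrete WKB method;
see \cite{Geronimo}. Table~\ref{tab} collects the symbols introduced below.

\begin{table}[h]
\centering\small
\caption{Symbols used in the proofs.}\label{tab}
\begin{tabular}{|c|l|c|l|}
\hline
$[x]$ & $\sinh(x\eta/2)$ & $y,\ c$ & $\sinh\xi,\ \cosh\xi$\\
$E,\ E^\pm$ & exponential sums, parity classes & $T$ & map from a sum to its coefficients\\
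$(\cdot,\cdot),\ \|\cdot\|$ & unweighted inner product, norm &
$\langle\cdot,\cdot\rangle$ & inner product with weight $c$\\
$P_k,\ b_k$ & orthonormal polynomials, recurrence & $\varpi_k$ & $|P_k(\ii C)|$\\
$\xi_*$ & $\ii\pi/2-\lambda/2$ & $K,\ K^\pm$ & squared norms of evaluation at $\xi_*$\\
\hline
\end{tabular}
\end{table}

\section{The two-sided Laplace transform on a hyperbolic lattice}\label{sec:lattice}

This section provides three tools: a splitting by parity, a family of explicit orthogonal
polynomials, and a reduction of $\smin(\R)$ to a point evaluation.

\subsection{Exponential sums and parity}

To $\al\in\mathbb R^{n+1}$ we associate
\[
p(x)=\sum_{j=0}^n\alpha_jx^j,\qquad
f(\xi)=\sum_{j=0}^n\alpha_je^{(n-2j)(\xi+\lambda/2)}=x^{-n/2}p(x),\qquad x=e^{-2\xi-\lambda}.
\]
Then $(\R\al)_i=f(\xi_i)$ at the symmetric nodes $\xi_i=(i-N/2)\eta\in[-\lambda/2,\lambda/2]$.
Let $E$ be the space of these sums, with the inner product $(f,g)=\sum_if(\xi_i)g(\xi_i)$, and
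put $Tf=\al$. By definition and by Parseval's identity,
\begin{equation}\label{eq:parseval}
\smin(\R)^{-1}=\|T\|,\qquad
\|Tf\|^2=\frac1\pi\int_0^\pi|f(-\lambda/2+\ii\varphi)|^2\,d\varphi .
\end{equation}
With $y=\sinh\xi$ and $c=\cosh\xi$, define
\[
E^+=\spn\{y^n,y^{n-2},\dots\},\qquad E^-=c\cdot\spn\{y^{n-1},y^{n-3},\dots\},
\]
where only nonnegative powers occur. These subspaces of $E$ have opposite parity in $\xi$, and
their dimensions add up to $n+1$. Hence $E=E^+\oplus E^-$ orthogonally.

\begin{proposition}\label{prop:parity}
The number $\Gamma=\|T|_{E^+}\|$ satisfies $\Gamma\le\|T\|\le\sqrt2\,\Gamma$.
\end{proposition}
\begin{proof}
If $f\in E^-$, then $f\tanh\xi\in E^+$. On the nodes, $|\tanh\xi|\le\tanh(\lambda/2)$. On the
line $\Re\xi=-\lambda/2$, the reverse inequality holds, since
\begin{equation}\label{eq:tanh}
|\tanh(a+\ii\varphi)|^2=\frac{\sinh^2a+\sin^2\varphi}{\sinh^2a+\cos^2\varphi}.
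\end{equation}
By \eqref{eq:parseval},
$\|Tf\|\le\coth(\lambda/2)\|T(f\tanh\xi)\|\le\Gamma\|f\|$. For a general $f=f^++f^-$, we get
$\|Tf\|\le\Gamma(\|f^+\|+\|f^-\|)\le\sqrt2\,\Gamma\|f\|$.
\end{proof}

\subsection{An exactly solvable weight}

Write $[x]=\sinh(x\eta/2)$ and $\langle f,g\rangle=\sum_i\cosh(\xi_i)f(\xi_i)g(\xi_i)$. Let
$P_0,\dots,P_N$ be the orthonormal polynomials in $y$ for this inner product, with positive
leading coefficients. Then $P_0^2=[1]/[M]$. By symmetry, $P_k$ has the parity of $k$, and on
the nodes
\[
yP_k=b_{k+1}P_{k+1}+b_kP_{k-1},\qquad b_0=b_{N+1}=0 .
\]

\begin{proposition}\label{prop:OP}
For $1\le k\le N$,
\begin{equation}\label{eq:bk}
b_k^2=\frac{\omega_ka_k^2}{4},\qquad
\omega_k=\frac{[2k]^2}{[2k]^2-[1]^2}\in\Big(1,\frac{4k^2}{4k^2-1}\Big].
\end{equation}
Moreover, $\langle P_k,cP_k\rangle\le\gamma_k$ for $0\le k\le N$.
\end{proposition}
\begin{proof}
Let $\nabla g(\xi)=g(\xi+\eta/2)-g(\xi-\eta/2)$, so that $\nabla e^{l\xi}=2[l]e^{l\xi}$. The
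numbers $\sinh(\xi\pm\eta/2)$ have difference $2[1]c$, sum $2y\cosh(\eta/2)$ and product
$y^2-[1]^2$. Hence $c^{-1}\nabla$ acts on polynomials in $y$ and lowers the degree by one, and
\[
\mathcal Dg=c^{-1}\nabla\big((y^2-[M]^2)\,c^{-1}\nabla g\big)
\]
does not raise the degree. The factor $y^2-[M]^2$ vanishes half a step beyond the two extreme
nodes. Summation by parts thus gives
$\langle\mathcal Dg,h\rangle=\langle g,\mathcal Dh\rangle$. Consequently the monic orthogonal
polynomials $\hat P_0,\dots,\hat P_N$ and $\hat P_{N+1}=\prod_i(y-\sinh\xi_i)$ are
eigenfunctions of $\mathcal D$.

Put $H=\cosh(M\eta)$. As $\xi\to+\infty$, write
\[
2^k\hat P_k=e^{k\xi}(1-m_ke^{-2\xi}+\cdots),\qquad
\frac{y^2-[M]^2}{c}=\tfrac12e^\xi\big(1-(2H+1)e^{-2\xi}+\cdots\big).
\]
Comparing the two leading terms of $c\,\mathcal D\hat P_k$ and $c\hat P_k$ gives, for
$1\le k\le N+1$,
\[
[k][k+1](m_k-1)=[k-1]\big([k-2]m_k+(2H+1)[k]\big).
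\]
Since $[k][k+1]-[k-1][k-2]=[2][2k-1]$ and $[k+1]+[k-1]=[2][k]/[1]$, we obtain
\[
m_k=\frac{[k]^2}{[1][2k-1]}+\frac{2H[k][k-1]}{[2][2k-1]}.
\]
The recurrence $\hat P_{k+1}=y\hat P_k-b_k^2\hat P_{k-1}$ says that $4b_k^2=m_{k+1}-m_k-1$.
We insert the identities
\begin{gather*}
[k+1]^2-[k]^2=[1][2k+1],\qquad [2k+1]-[2k-1]=2[1]\cosh(k\eta),\\
[k+1][2k-1]-[k-1][2k+1]=[2][k],
\end{gather*}
and find
\[
4b_k^2=\frac{2(H-\cosh(k\eta))[k]^2}{[2k-1][2k+1]}=\omega_ka_k^2 .
\]
The bound on $\omega_k$ follows from $[2k]\ge2k[1]$. Finally, $a_k$ decreases in $k$ and
$b_k^2\le a_k^2/3$, so
\[
\langle P_k,cP_k\rangle^2\le\langle P_k,(1+y^2)P_k\rangle=1+b_k^2+b_{k+1}^2\le\gamma_k^2.
\qedhere
\]
\end{proof}

\subsection{Reduction to a point evaluation}

The point $\xi_*=\ii\pi/2-\lambda/2$ corresponds to $x=-1$, and there $y=\ii C$ and $|c|=Y$.
Let $K$ and $K^\pm$ be the maxima of $|f(\xi_*)|^2=p(-1)^2$ over the unit spheres of $E$ and
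$E^\pm$. Orthogonality and the map $f\mapsto f\tanh\xi$ show that
\begin{equation}\label{eq:Kpm}
K=K^++K^-,\qquad K^-\le K^+ .
\end{equation}
Let $f_*$ be a unit vector attaining $K$, and let $p_*$ be its polynomial. For a polynomial
$p$ with zeros $x_l\in(0,1]$, put $V(p)=\sum_l4x_l/(1+x_l)^2$.

\begin{proposition}\label{prop:point}
The polynomial $p_*$ has $n$ zeros in $(0,1]$. Let $V_*=V(p_*)$. The three numbers
$\|Tf_*\|^2\le\|T\|^2\le\|T\|_F^2$ are $\asymp K(1+V_*)^{-1/2}$. They are
$\sim K(\pi V_*)^{-1/2}$ along any sequence with $V_*\to\infty$.
\end{proposition}
\begin{proof}
Suppose that all zeros of $p$ lie in $(0,1]$. By Parseval's identity,
\[
\frac{\|\al\|^2}{p(-1)^2}=\frac1\pi\int_{-\pi/2}^{\pi/2}
\prod_l\Big(1-\frac{4x_l}{(1+x_l)^2}\sin^2\varphi\Big)d\varphi .
\]
By Bernoulli's inequality, the integrand lies between $(\cos\varphi)^{2V(p)}$ and
$\exp(-V(p)\sin^2\varphi)$. The quotient is therefore $\asymp(1+V(p))^{-1/2}$, and
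$\sim(\pi V(p))^{-1/2}$ as $V(p)\to\infty$.

The number $\|f\|^2$ is the integral of $p^2$ against a positive measure with $N+1$ atoms in
$(0,1]$. Let $\hat x_0<\dots<\hat x_n$ and $w_l>0$ be the nodes and weights of its Gauss rule.
If $N=n$, we take the measure itself. Let $\Omega=\prod_l(x-\hat x_l)$, and let $\ell_l$ be
the Lagrange polynomials of these nodes. The $\ell_l/\sqrt{w_l}$ form an orthonormal basis.
Thus $K=\sum_l\ell_l(-1)^2/w_l$, and $p_*$ is a multiple of
\[
\sum_l\frac{\ell_l(-1)\ell_l(x)}{w_l}
=-\Omega(-1)\Omega(x)\sum_l\frac{1}{w_l\Omega'(\hat x_l)^2(1+\hat x_l)(x-\hat x_l)} .
\]
All residues in the last sum are positive, so $p_*$ has $n$ zeros, which interlace the
$\hat x_l$. The function $4x/(1+x)^2$ increases from $0$ to $1$ on $[0,1]$. Hence $V_*$ and
all $V(\ell_l)$ lie in $[V(\Omega)-1,V(\Omega)]$. Applying the first paragraph to $p_*$
estimates $\|Tf_*\|^2$. Applying it to each $\ell_l/\sqrt{w_l}$ and summing estimates
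$\|T\|_F^2$.
\end{proof}

\section{Conditioning of the discrete general AC problem}\label{sec:gen}

We state the main theorem, evaluate it in three regimes, and compare it with two known cases.

\subsection{Sharp condition number bounds}

With the notation \eqref{eq:defs} and \eqref{eq:sums}, define $\Phi,\Psi>0$ by
\begin{align}
\Phi&=\frac{\exp\big(\Theta-\frac\eta2\lfloor n/2\rfloor\big)}
{\min\{N,1+1/\eta\}^{1/2}\,\min\{n,1+1/\eta\}^{1/4}},\label{eq:Phi}\\
\Psi^2&=\frac{\eta\,\gamma_n\,(1+C/d_n)}{4\pi^{3/2}\,d_n\sqrt W}\,\exp(\theta_0+2\Theta).
\label{eq:Psi}
\end{align}

\begin{theorem}\label{thm:gen}
Let $\beta,\mu>0$ and $N\ge n\ge1$, and let $\R$ be the matrix \eqref{eq:R}.
\begin{enumerate}
\item[(i)] With absolute constants, $\smin(\R)^{-1}\asymp\Phi$ and
\[
\kappa(\R)\asymp e^{L}\Big(1+\frac{N}{1+L}\Big)^{1/2}\Big(1+\frac{n}{1+L}\Big)^{1/2}\,\Phi .
\]
\item[(ii)] If $n\to\infty$ and $\eta\to0$, then $\smin(\R)^{-1}\sim\Psi$, and so
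$\kappa(\R)\sim\|\R\|\,\Psi$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gen}.
\end{proof}

The asymptotics of $\|\R\|$ are elementary; see Proposition~\ref{prop:norms}.

\subsection{Explicit regimes}

We will use the following two forms of \eqref{eq:defs}:
\begin{equation}\label{eq:Ca}
a_k^2=\frac{[M-k][M+k]}{\cosh^2(k\eta/2)},\qquad
\frac{C}{a_k}=\frac{e^{(k-1)\eta/2}\,(1+e^{-N\eta})(1+e^{-k\eta})}
{2\sqrt{(1-e^{-(M-k)\eta})(1-e^{-(M+k)\eta})}} .
\end{equation}
We also need the identity
\begin{equation}\label{eq:floor}
\frac12\sum_{k=1}^n(k-1)-\frac12\Big\lfloor\frac n2\Big\rfloor
=\Big\lfloor\frac{(n-1)^2}{4}\Big\rfloor=:J_n .
\end{equation}

\begin{corollary}\label{cor:gen}
Let $N\ge n\ge1$.
\begin{enumerate}
\item[(a)] If $n\to\infty$ and $L=o(\sqrt n)$, then
\[
\smin(\R)^{-2}\sim\frac{2}{\pi^{3/2}\sqrt n}\Big(\frac{4nN}{L}\Big)^{2n}
\frac{(N-n)!}{(N+n+1)!}.
\]
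\item[(b)] If $n\to\infty$, $N/n\to\nu\in[1,\infty)$ and $L/n\to\lambda_0\in(0,\infty)$, then
\[
\frac{\log\kappa(\R)}{n}\to\lambda_0+\int_0^1\arsinh\Big(\big(\sech^2\tfrac{\lambda_0x}{2\nu}
-\sech^2\tfrac{\lambda_0}{2}\big)^{-1/2}\Big)dx .
\]
\item[(c)] If $L\ge n$, then $\log\kappa(\R)=L+\dfrac{L}{nN}J_n+O(n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Here $\lambda\to0$, so $C,\gamma_n,d_n\to1$ and $W\sim n$. By \eqref{eq:Ca},
$e^{\theta_k}=4\eta^{-1}(M^2-k^2)^{-1/2}(1+O(\lambda^2))$. Insert this into \eqref{eq:Psi},
using $n\lambda^2\to0$ and $M\prod_{k=1}^n(M^2-k^2)=(N+n+1)!/(N-n)!$.

(b), (c) If $\lambda$ is bounded below, then \eqref{eq:Ca} and $(M-k)/N\ge(n+1-k)/n$ give
\[
\theta_k=\frac{(k-1)\eta}{2}+O\Big(1+\log\frac{n}{n+1-k}\Big),
\]
with a constant depending on the lower bound for $\lambda$. In case (b), this justifies
dominated convergence in the Riemann sum $\Theta/n$. In case (c), we sum it using
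\eqref{eq:floor}. In both cases the algebraic factors in Theorem~\ref{thm:gen}(i) contribute
$O(\log(2n))$ to $\log\kappa(\R)$.
\end{proof}

For fixed $L$, part (a) and Proposition~\ref{prop:norms} give
\[
\kappa(\R)\sim\frac{\|\mathcal E_L\|\,n^{1/4}}{\pi^{3/4}}\Big(\frac{4n}{L}\Big)^n
\prod_{k=1}^n\frac{N}{\sqrt{M^2-k^2}},
\]
and \eqref{eq:preview} follows by Stirling's formula. So the base $2e$ in \eqref{eq:old} is
correct for square matrices, and strong oversampling lowers it to $4$. This is an exponential
gain in $n$. Part (c) covers the low-dimensional regime of \cite{HCDH}. There the exponent
$3L$ in \eqref{eq:old} can be replaced by $L+\eta J_n\in[L,5L/4]$, up to $O(n)$.

\subsection{Comparison with known cases}

Neither of the following checks is used in the proofs. For $N=n=1$ and $L\to0$, direct
computation gives $\smin(\R)\sim L$, while $L^2\Psi^2\to16/(3\pi^{3/2})\approx0.96$.

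Next, take $n=2m+1$, let $N\to\infty$ at fixed $\eta$, and then let $\eta\to0$. The columns
with $t_j<0$ decouple, and $2\eta\,\smin(\R)^2$ tends to the smallest eigenvalue of the
Hilbert matrix of order $m+1$. In the same limit, $e^{\theta_k}\to1+\sqrt2$ and
$W\to2^{-3/2}n$. As $m\to\infty$, the limit of $2\eta\Psi^{-2}$ is asymptotic to
\[
2^{15/4}\pi^{3/2}\sqrt m\,(\sqrt2-1)^{4m+4}.
\]
This is the Szeg\H{o}--Widom--Wilf law for the Hilbert matrix \cite{Szego36,WW}, including
its constant.

\section{Conditioning of the discrete AC problem with detailed balance}\label{sec:db}

We now compare the two discretizations at equal resolution.

\subsection{The detailed-balanced discretization}

Let $N$ and $n$ be even. On the grids of \eqref{eq:R}, detailed balance leads to
\begin{equation}\label{eq:Rdb}
R^{\mathrm{db}}_{i,j}=\exp(-s_it_j')+\exp(-(\beta-s_i)t_j'),\qquad t_j'=\frac{2\mu j}{n},
\qquad 0\le i\le\frac N2,\quad0\le j\le\frac n2 .
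\end{equation}
Up to the order of the rows, every matrix in \cite[Theorem~4.1]{HCDH} has this form, with
$n_s=N/2$ and $n_t=n/2$. Given $\adb\in\mathbb R^{n/2+1}$, define $\al$ by
\[
\alpha_{n/2}=2\alpha_0^{\mathrm{db}},\qquad\alpha_{n/2+j}=\alpha_j^{\mathrm{db}},\qquad
\alpha_{n/2-j}=e^{-\beta t_j'}\alpha_j^{\mathrm{db}}\qquad(1\le j\le n/2).
\]
The associated $f$ is even in $\xi$. By counting dimensions, $\adb\mapsto f$ is a bijection
onto $E^+$. Furthermore,
\begin{equation}\label{eq:dbnorms}
\|\Rdb\adb\|^2=\frac{\|f\|^2+f(0)^2}{2}\in\Big[\frac{\|f\|^2}{2},\|f\|^2\Big],\qquad
\|\adb\|\le\|\al\|\le2\|\adb\| .
\end{equation}

\subsection{Sharp condition number bounds}

\begin{theorem}\label{thm:db}
Let $\beta,\mu>0$, let $N\ge n\ge2$ be even, and let $\R$ and $\Rdb$ be given by \eqref{eq:R}
and \eqref{eq:Rdb}.
\begin{enumerate}
\item[(i)] We have $2^{-1/2}\le\smin(\Rdb)/\smin(\R)\le2^{3/2}$. With absolute constants,
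\[
\kappa(\Rdb)\asymp N^{1/2}\Big(1+\frac n{1+L}\Big)^{1/2}\Phi,\qquad
\frac{\kappa(\R)}{\kappa(\Rdb)}\asymp\frac{e^L}{\sqrt{\min\{N,1+L\}}} .
\]
\item[(ii)] If $n\to\infty$ and $\eta\to0$, then
\[
\smin(\Rdb)^{-2}\sim\frac12\Big(1+\frac{d_n}{C\gamma_n}\Big)
\Big(1+\erf\frac{L}{2\sqrt n}\Big)\Psi^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:db}.
\end{proof}

A comparison of the upper bounds in \cite{HCDH} suggests a gain of about $e^{2L}$. The true
gain has exponential part $e^L$, and its order does not depend on $n$. Up to a constant, it
comes entirely from the largest singular value.

All three parts of Corollary~\ref{cor:gen} carry over. In (a), $\smin(\Rdb)\sim\smin(\R)$. In
(b), the term $\lambda_0$ in front of the integral disappears. In (c),
\[
\log\kappa(\Rdb)=\frac{L}{nN}J_n+\frac12\log\min\{N,1+L\}+O(n).
\]
In particular, $\kappa(\Rdb)\le\sqrt L\,e^{O(n)}$ whenever $N\ge L\ge n$. In this range there
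is no exponential dependence on $\beta\mu$.

\section{Conclusion}\label{sec:concl}

For equidistant grids with $N\ge n$, we have determined both condition numbers up to absolute
constants. In the fine-grid limit, we have also determined both smallest singular values up to
a factor $1+o(1)$. For fixed $\beta\mu$, oversampling lowers the base of the growth from $2e$
to $4$. Detailed balance removes a factor of order $e^L/\sqrt{\min\{N,1+L\}}$, but leaves the
worst-case amplification $1/\smin$ of absolute errors essentially unchanged.

We have not computed the absolute constants or the rate of convergence in the fine-grid limit.
The method uses that both grids are equidistant. Graded grids remain to be studied.

\appendix

\section{Proof: Condition number bounds for the general AC problem}\label{app:gen}

The estimate for $\kappa(\R)$ follows from the one for $\smin(\R)$ and
Proposition~\ref{prop:norms}. We treat $\eta\le1/4$ in Steps 1--3 and $\eta>1/4$ in Step 4.
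Write $\varpi_k=|P_k(\ii C)|$ and
\[
\mathbb D=\{z\in\mathbb C:|z-\lambda/2|\le1/10\},\qquad
\theta_k(z)=\arsinh\frac{\cosh z}{a_k}.
\]
At $\xi=\ii\pi/2-z$ we have $y=\ii\cosh z$ and $\coth\xi=-\tanh z$.

\paragraph{Step 1: the size of $K$.}
Let $\eta\le1/4$. We claim that
\begin{equation}\label{eq:disc}
|f(\ii\pi/2-z)|\lesssim\sqrt{\gamma_n}\,|P_n(\ii\cosh z)|\,\|f\|
\qquad(f\in E,\ z\in\mathbb D).
\end{equation}
If $f=\sum_{k\le n}f_kP_k\in E^+$, then Proposition~\ref{prop:OP} gives
\[
|f_k|=|(f,cP_k)|\le\|f\|\,\langle P_k,cP_k\rangle^{1/2}\le\sqrt{\gamma_k}\,\|f\| .
\]
Summing over $k$ with Proposition~\ref{prop:rec}(a) proves \eqref{eq:disc} on $E^+$. If
$f\in E^-$, we apply this to $f\tanh\xi$ and note that $|\tanh z|\le1$ on $\mathbb D$ by
\eqref{eq:tanh}. This proves the claim, and shows that $K\lesssim\gamma_n\varpi_n^2$.

For the converse, suppose first that $a_n\le1$. Then $\gamma_n\le\sqrt2$, and $f=P_n$ has
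$\|f\|\le1$ and $|f(\xi_*)|=\varpi_n$. If $a_n>1$, take $f=yP_{n-1}$. Then
\[
\|f\|^2\le\langle P_{n-1},cP_{n-1}\rangle\le\gamma_{n-1}\lesssim\gamma_n,\qquad
|f(\xi_*)|=C\varpi_{n-1}\ge\frac{a_n\varpi_n}{4}\gtrsim\gamma_n\varpi_n,
\]
by Propositions~\ref{prop:OP} and~\ref{prop:rec}(a). In both cases, using
Proposition~\ref{prop:rec}(b),
\begin{equation}\label{eq:K}
K\asymp\gamma_n\varpi_n^2\asymp\gamma_nP_0^2e^{2\Theta}
=\frac{[1]\coth(M\eta/2)}{\cosh(n\eta/2)}\,e^{2\Theta}
\asymp\Big(\eta+\frac1N\Big)e^{2\Theta-n\eta/2}.
\end{equation}

\paragraph{Step 2: the size of $V_*$.}
Let $\al=Tf_*$. The zeros $x_l$ of $p_*$ are positive, so the $\alpha_j$ alternate in sign.
Hence
\[
F_*(z)=\sum_j|\alpha_j|e^{(2j-n)(z-\lambda/2)}=\pm\ii^{-n}f_*(\ii\pi/2-z),
\]
and this function has no zeros in $\mathbb D$. Consider the holomorphic function
\[
h(z)=\log F_*(z)-\sum_{k=1}^n\theta_k(z)-\log(\sqrt{\gamma_n}\,P_0).
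\]
By \eqref{eq:disc} and Proposition~\ref{prop:rec}(b), $\Re h$ is bounded above on $\mathbb D$
by an absolute constant. By \eqref{eq:K}, $h(\lambda/2)=O(1)$. The Borel--Carath\'eodory
inequality now gives $h'(\lambda/2)=O(1)$ and $h''(\lambda/2)=O(1)$.

Let $X$ be a random variable with $\mathbb P(X=j)$ proportional to $|\alpha_j|$. It is a sum of
independent Bernoulli variables with means $1/(1+x_l)$. The first two derivatives of
$\log F_*$ at $\lambda/2$ are $2\mathbb EX-n$ and $4\operatorname{Var}X=V_*$. Those of
$\theta_k(z)$ are $Y/d_k$ and $C\gamma_k^2/d_k^3$. Therefore
\begin{equation}\label{eq:meanvar}
2\mathbb EX-n=\sum_{k=1}^n\frac Y{d_k}+O(1),\qquad 4\operatorname{Var}X=V_*=W+O(1).
\end{equation}
Since $d_k\asymp C$ and $\gamma_k\asymp C\sech(k\eta/2)$, we have
$W\asymp\sum_{k=1}^n\sech^2(k\eta/2)\asymp\min\{n,1/\eta\}$. It follows that
$1+V_*\asymp\min\{n,1/\eta\}$.

\paragraph{Step 3: conclusion for $\eta\le1/4$.}
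Proposition~\ref{prop:point}, \eqref{eq:K} and Step 2 give $\|T\|^2\asymp\Phi^2$. In the
fine-grid limit, $V_*\sim W\to\infty$. Propositions~\ref{prop:point}, \ref{prop:szego}
and~\ref{prop:rec}(c) then give
\[
\|T\|^2\sim\frac{K}{\sqrt{\pi W}}\sim\frac{\gamma_n(1+C/d_n)}{2\sqrt{\pi W}}\cdot
\frac{\eta\,e^{\theta_0+2\Theta}}{2\pi d_n}=\Psi^2 .
\]
This proves (ii).

\paragraph{Step 4: coarse grids.}
Let $\eta>1/4$. By \eqref{eq:Ca},
$\theta_k=(k-1)\eta/2+O(e^{-(k-1)\eta}+e^{-(M-k)\eta})$. Hence $\Phi\asymp e^{\eta J_n}$ by
\eqref{eq:floor}. Put $q=e^{-2\eta}<e^{-1/2}$, so that $(\R\al)_i=q^{-in/2}p(q^i)$. It remains
to show that $\smin(\R)\asymp q^{J_n/2}$.

For the upper bound, let $m=\lfloor(n-1)/2\rfloor$ and
\[
p(x)=(x-q^{N/2})^{n-2m}\prod_{l=0}^{m-1}(x-q^l)(x-q^{N-l}).
\]
This polynomial is monic, so $\|\al\|\ge1$. The numbers $|(\R\al)_i|$ are symmetric under
$i\mapsto N-i$ and vanish for $i<m$. For $m\le i\le N/2$, the inequality
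$|q^i-q^l|\le q^{\min\{i,l\}}$ bounds them by $q^{m(m-1)/2+i(n-2m)/2}$. Summing a geometric
series gives $\|\R\al\|\lesssim q^{m(n-1-m)/2}=q^{J_n/2}$.

For the lower bound, we interpolate an arbitrary $p$ at $q^{i_0},\dots,q^{i_n}$, where $i_l=l$
for $l\le n/2$ and $i_l=l+N-n$ otherwise. The products $\prod_{k\ge0}(1+q^k)$ and
$\prod_{k\ge1}(1-q^k)^{-1}$ are bounded by absolute constants. So the $l$th Lagrange
polynomial has coefficient norm $\lesssim\prod_{k\ne l}q^{-\min\{i_k,i_l\}}$, and
\[
\|\al\|\lesssim\|\R\al\|\sum_{l=0}^nq^{E_l},\qquad
E_l=\frac{ni_l}{2}-\sum_{k<l}i_k-(n-l)i_l .
\]
For $l\le n/2$ we have $E_l=-l(n-1-l)/2$. For $l>n/2$ there is an additional term
$(N-n)(1+\lfloor n/2\rfloor-n/2)\ge0$. Thus
$\sum_lq^{E_l}\le\sum_lq^{-l(n-1-l)/2}\lesssim q^{-J_n/2}$. \qed

\section{Proof: Condition number bounds for the detailed-balanced AC problem}\label{app:db}

By \eqref{eq:dbnorms}, $\Gamma/2\le\smin(\Rdb)^{-1}\le\sqrt2\,\Gamma$. Part (i) follows from
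this, Proposition~\ref{prop:parity}, Theorem~\ref{thm:gen}(i) and
Proposition~\ref{prop:norms}.

For (ii), let $\Pi$ be the contraction that keeps the coordinates $j>n/2$ of $\al$, halves the
coordinate $j=n/2$, and deletes the others. Then
\begin{equation}\label{eq:dbmax}
\smin(\Rdb)^{-2}=\max_{0\ne f\in E^+}\frac{2\|\Pi Tf\|^2}{\|f\|^2+f(0)^2}.
\end{equation}
By Proposition~\ref{prop:point}, the restriction of $T$ to the orthogonal complement of $f_*$
has squared Frobenius norm $\|T\|_F^2-\|Tf_*\|^2=o(\Psi^2)$. Also
$(f,f_*)^2=|f(\xi_*)|^2/K$. Hence, uniformly over unit vectors $f$,
\[
\|\Pi Tf\|^2=\frac{|f(\xi_*)|^2}{K}\,\|\Pi Tf_*\|^2+o(\Psi^2).
\]
By Proposition~\ref{prop:szego}, the maximum $K^+$ is asymptotically attained by unit vectors
with $f(0)\to0$. So \eqref{eq:dbmax} becomes
\begin{equation}\label{eq:dbmid}
\smin(\Rdb)^{-2}=\Big(1+\frac{d_n}{C\gamma_n}\Big)\|\Pi Tf_*\|^2+o(\Psi^2).
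\end{equation}

We now use the local limit theorem for sums $X$ of independent Bernoulli variables; see
\cite{Bender,Pitman}. It states that, if $X$ has mean $m$ and variance $\sigma^2$, then
\[
\sup_j\big|\sigma\,\mathbb P(X=j)-(2\pi)^{-1/2}e^{-(j-m)^2/(2\sigma^2)}\big|\to0
\qquad\text{whenever }\sigma\to\infty .
\]
Consequently, $\mathbb P(X=j)^2$ differs from the squared Gaussian density by $o(1/\sigma)$ in
$\ell^1$. For the variable $X$ of Step 2, this and \eqref{eq:meanvar} give
\[
\frac{\|\Pi Tf_*\|^2}{\|Tf_*\|^2}
=\frac12\Big(1+\erf\frac{\sum_{k=1}^nY/d_k}{\sqrt W}\Big)+o(1).
\]
Along a subsequence with $\lambda\to0$, we have $\sum_kY/d_k\sim L/2$ and $W\sim n$. Along a
subsequence with $\lambda$ bounded below, both the argument of $\erf$ and $L/(2\sqrt n)$ tend
to infinity. We may therefore replace the argument by $L/(2\sqrt n)$. Since
$\|Tf_*\|\sim\Psi$, inserting the result into \eqref{eq:dbmid} proves (ii). \qed

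\section{Auxiliary results}

Limits are computed along subsequences on which the relevant bounded parameters converge. This
suffices, because every sequence has such a subsequence.

\begin{proposition}\label{prop:rec}
Let $\eta\le1/4$, $z\in\mathbb D$ and $u=\cosh z$.
\begin{enumerate}
\item[(a)] For $1\le k\le n$,
\[
\sqrt{\gamma_{k-1}}\,|P_{k-1}(\ii u)|\le\tfrac45\sqrt{\gamma_k}\,|P_k(\ii u)|,\qquad
C\varpi_{k-1}\ge\tfrac14a_k\varpi_k .
\]
\item[(b)] $|P_n(\ii u)|\asymp P_0\exp\big(\Re\sum_{k=1}^n\theta_k(z)\big)$.
\item[(c)] In the fine-grid limit, $\varpi_n^2\sim\eta\,e^{\theta_0+2\Theta}/(2\pi d_n)$.
Moreover, $P_{k-1}(\ii C)/P_k(\ii C)\sim-\ii e^{-\theta_k}$ if $n-k\ge0$ is fixed.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $|u/C-1|\le e^{1/10}-1<0.11$, as well as $a_k\le\gamma_k\le e^{\eta/2}C$ and
$\gamma_{k-1}\le e^{\eta/2}\gamma_k$. Put $v_k=a_k^2/(4u^2)$. These numbers have a common
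argument in $[-\pi/2,\pi/2]$, and
\[
|v_k|\le\tfrac12,\qquad|v_{k-1}-v_k|\lesssim\eta,\qquad\sum_k|v_{k-1}-v_k|\le\tfrac12 .
\]
By Proposition~\ref{prop:OP},
\begin{equation}\label{eq:U}
P_k(\ii u)=\frac{P_0(\ii u)^kU_k}{b_1\cdots b_k},\qquad
U_{k+1}=U_k+\omega_kv_kU_{k-1},\qquad U_0=U_1=1 .
\end{equation}
The ratios $\chi_k=U_{k+1}/U_k$ satisfy $\chi_0=1$ and $\chi_k=1+\omega_kv_k/\chi_{k-1}$. By
induction, $\arg\chi_k$ lies between $0$ and $\arg v_0$, and $\Re\chi_k\ge1$. It follows that
$|\chi_k|\le2$.

(a) We have $P_{k-1}(\ii u)/P_k(\ii u)=b_k/(\ii u\chi_{k-1})$ and
$a_k/2\le b_k\le a_k/\sqrt3$. This gives the second inequality. It also gives the first, since
$e^{3\eta/4}/(0.89\sqrt3)<4/5$.

(b) Let $\rho_k=(1+\sqrt{1+4v_k})/2$. Then
\[
\rho_k=1+v_k/\rho_k,\qquad\Re\rho_k\ge1,\qquad|\rho_{k-1}-\rho_k|\le|v_{k-1}-v_k|,\qquad
2u\rho_k/a_k=e^{\theta_k(z)} .
\]
The differences $\Delta_k=\chi_k-\rho_k$ satisfy
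\[
\Delta_k=\frac{(\omega_k-1)v_k}{\chi_{k-1}}+\frac{v_k(\rho_k-\chi_{k-1})}{\rho_k\chi_{k-1}},
\qquad\text{so}\qquad
|\Delta_k|\le\tfrac12|\Delta_{k-1}|+O(k^{-2}+|v_{k-1}-v_k|).
\]
Hence $\sum_k|\Delta_k|\lesssim1$, and $|\Delta_k|\lesssim k^{-2}+\eta$ for $k\ge1$. Therefore
$|U_n|\asymp|\rho_1\cdots\rho_n|$. By Wallis' product,
$1\le\omega_1\cdots\omega_n\le\pi/2$, and (b) follows from \eqref{eq:U}.

(c) Take $u=C$. The assertion on ratios follows from $\chi_{k-1}\sim\rho_k$ and
$b_k\sim a_k/2$. For the other assertion, put $\delta_k=\rho_{k-1}-\rho_k$ and
\[
Z_k=U_{k+1}+(\rho_k-1)U_k=(2\rho_k-1+\Delta_k)U_k,\qquad
I_k=\frac{Z_k}{\rho_1\cdots\rho_k\sqrt{2\rho_k-1}} .
\]
The recurrence gives $Z_k=\rho_k(Z_{k-1}-\delta_kU_{k-1})+(\omega_k-1)v_kU_{k-1}$. The term of
first order in $\delta_k$ cancels against the square root in $I_k$, and we obtain
\[
I_k/I_{k-1}=1+O(k^{-2}+\delta_k^2+\delta_k|\Delta_{k-1}|).
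\]
Hence $I_n/I_m=1+O(1/m+\eta)$ for all sufficiently large fixed $m$.

Suppose that $v_0\to v$ and $\rho_0\to\rho$. For fixed $k$, we have
$\omega_kv_k\to4vk^2/(4k^2-1)$. If $v>0$, the limit of $U_m$ is thus $(2\sqrt v)^m$ times the
modulus of the $m$th monic Legendre polynomial at $\ii/(2\sqrt v)$. By the Laplace--Heine
formula \cite[Theorem~8.21.1]{SzegoBook}, this polynomial is asymptotic at
$x\notin[-1,1]$ to
\[
2^{-m-1/2}(x^2-1)^{-1/4}\big(x+\sqrt{x^2-1}\big)^{m+1/2}.
\]
So the limit of $U_m$ is asymptotic to $\rho^{m+1/2}(2\rho-1)^{-1/2}$ as $m\to\infty$. For
$v=0$ this is trivial. We conclude that $I_n\sim\sqrt{\rho_0}$, that is,
\[
U_n^2\sim\frac{\rho_0}{2\rho_n-1}(\rho_1\cdots\rho_n)^2 .
\]
Insert this into \eqref{eq:U}, and use $\omega_1\cdots\omega_n\to\pi/2$,
$P_0^2\sim\eta/(2a_0)$, $\rho_0=a_0e^{\theta_0}/(2C)$ and $2\rho_n-1=d_n/C$.
\end{proof}

\begin{proposition}\label{prop:szego}
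In the fine-grid limit,
\[
K\sim\frac{\gamma_n\varpi_n^2}{2}\Big(1+\frac C{d_n}\Big),\qquad
\frac{K^+}{K}\sim\frac12\Big(1+\frac{d_n}{C\gamma_n}\Big).
\]
If $N$ and $n$ are even, there are unit vectors $f\in E^+$ with $|f(\xi_*)|^2\sim K^+$ and
$f(0)\to0$.
\end{proposition}
\begin{proof}
We may assume that $1/\gamma_n\to\tau\in[0,1]$ and $-e^{-2\theta_n}\to w\in(-1,0]$. Put
$A=(1+\tau)/2$, $B=(1-\tau)/2$ and $\tilde c=c/\gamma_n$. For $\varepsilon=-1$ let $n'=n$, and
for $\varepsilon=1$ let $n'=n-1$. Define
\[
\Lambda_\varepsilon=\max\Big\{\Big|\frac{g(\ii C)}{P_{n'}(\ii C)}\Big|^2:\
g=\sum_{k\ge0}G_kP_{n'-2k},\ \ \langle g,\tilde c^{\,\varepsilon}g\rangle=1\Big\}.
\]
Taking $f=g$ and $f=cg$, respectively, shows that
\begin{equation}\label{eq:KLambda}
K^+=\gamma_n\varpi_n^2\Lambda_{-1},\qquad K^-=\frac{Y^2\varpi_{n-1}^2}{\gamma_n}\Lambda_1 .
\end{equation}
Since $(a_{k-1}^2-a_k^2)/C^2=O(\eta)$, Proposition~\ref{prop:rec}(c) gives
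$P_{n'-2k}(\ii C)/P_{n'}(\ii C)\to w^k$ for every fixed $k\ge0$.

\emph{The local limit.} If $\tau<1$, then $N-n\to\infty$, because
$\gamma_n\le e^{(M-n)\eta/2}$. For every $\tau$ and every fixed $l$, we have
$b_{n+l}/\gamma_n\to\frac12\sqrt{1-\tau^2}$, where $b_k=0$ for $k>N$.

Fix a real Laurent polynomial $G(\zeta)=\sum_kG_k\zeta^k$, without negative powers if
$\tau=1$, and let $g=\sum_kG_kP_{n'-2k}$. The recurrence shows that, for every integer
$m\ge0$,
\[
\langle g,(y/\gamma_n)^mg\rangle\to\frac1{2\pi}\int_0^{2\pi}|G(e^{2\ii\varphi})|^2
\big(\sqrt{1-\tau^2}\cos\varphi\big)^m\,d\varphi .
\]
These are the moments of a compactly supported measure. The convergence therefore extends
from powers to all continuous functions of polynomial growth. Now
$\tilde c^{\,2}=\gamma_n^{-2}+(y/\gamma_n)^2$ and
$\tau^2+(1-\tau^2)\cos^2\varphi=|A+Be^{2\ii\varphi}|^2$. Writing $\int$ for the mean over
$|\zeta|=1$, we obtain
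\begin{equation}\label{eq:local}
\langle g,\tilde c^{\,a}g\rangle\to\int|G|^2|A+B\zeta|^a
\qquad\text{if }a=1,\text{ or if }a=-1\text{ and }\tau>0 .
\end{equation}

\emph{Lower bound.} Let $\varepsilon=1$ or $\tau>0$. For $0<r<1$, put
$D(\zeta)=(A+rB\zeta)^{\varepsilon/2}$. In \eqref{eq:local}, take for $G$ a Taylor polynomial
of $1/(D(\zeta)(1-w\zeta))$. Let its degree tend to infinity, and then let $r\to1$. The bound
$|A+B\zeta|\le2|A+rB\zeta|$ justifies dominated convergence. We get
\[
\liminf\Lambda_\varepsilon\ge\frac{(A+Bw)^{-\varepsilon}}{1-w^2}.
\]

\emph{Upper bound.} Let $\varepsilon=-1$ or $\tau>0$. The function
\[
H(\zeta)=\frac{D(1/\zeta)}{D(w)(1-w\zeta)}=\sum_{k\in\mathbb Z}H_k\zeta^k
\]
is analytic near the unit circle, and $H_k=w^k$ for $k\ge0$. If $\tau=1$, it has no negative
powers. Fix $m$ and put $h=\sum_{|k|\le m}H_kP_{n'-2k}$. Let $g$ be admissible for
$\Lambda_\varepsilon$. By the Cauchy--Schwarz inequality and Proposition~\ref{prop:OP},
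\[
G_k^2\le\langle P_{n'-2k},\tilde c^{\,-\varepsilon}P_{n'-2k}\rangle
\le C_\tau\,\gamma_{n'-2k}/\gamma_n ,
\]
where $C_\tau$ depends only on $\tau$. For $\varepsilon=1$, this uses
$\tilde c^{\,-1}\le\gamma_n\to1/\tau$. Proposition~\ref{prop:rec}(a) bounds the terms with
$k>m$, and we obtain, uniformly in $g$,
\[
\Big|\frac{g(\ii C)}{P_{n'}(\ii C)}\Big|
\le|\langle g,h\rangle|+o(1)+O\big(\sqrt{C_\tau}\,(4/5)^{2m}\big),\qquad
\langle g,h\rangle^2\le\langle h,\tilde c^{\,-\varepsilon}h\rangle .
\]
Apply \eqref{eq:local} to $h$, let $m\to\infty$, and then let $r\to1$. This gives
\[
\limsup\Lambda_\varepsilon\le\lim_{r\to1}\int|H|^2|A+B\zeta|^{-\varepsilon}
=\frac{(A+Bw)^{-\varepsilon}}{1-w^2}.
\]

\emph{Conclusion.} From $Y^2=\gamma_n^2\sinh^2\theta_n-\cosh^2\theta_n$ and
Proposition~\ref{prop:rec}(c), we get
\[
\frac{Y^2\varpi_{n-1}^2}{\gamma_n^2\varpi_n^2}\to\frac{(1+w)^2-\tau^2(1-w)^2}{4}
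=(A+Bw)(B+Aw).
\]
For $\tau>0$, the two bounds and \eqref{eq:KLambda} now give
\[
\frac{K^+}{\gamma_n\varpi_n^2}\to\frac{A+Bw}{1-w^2},\qquad
\frac{K^-}{\gamma_n\varpi_n^2}\to\frac{B+Aw}{1-w^2}.
\]
For $\tau=0$, the two right-hand sides coincide. In that case we have proved the upper bound
for $K^+$ and the lower bound for $K^-$, so both limits follow from $K^-\le K^+$. Hence
\[
\frac{K}{\gamma_n\varpi_n^2}\to\frac1{1-w},\qquad
\frac{K^+}{K}\to\frac12\Big(1+\tau\,\frac{1-w}{1+w}\Big).
\]
These are the stated formulas, because $C/d_n=\tanh\theta_n\to(1+w)/(1-w)$.

\emph{The value at zero.} Let $N$ and $n$ be even. If $\tau=0$, multiply a maximizer for $K^-$
by $\tanh\xi$. After normalization, this function is asymptotically extremal for $K^+$ and
vanishes at $0$.

If $\tau>0$, the test functions in the lower bound for $\Lambda_{-1}$ are fixed combinations
of the $P_{n-2l}$, and their norms have positive limits. By a diagonal argument, it suffices
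to show that $P_{n-2l}(0)\to0$ for fixed $l$. The recurrence gives
$P_{k-2}(0)^2=(b_k/b_{k-1})^2P_k(0)^2$. Let $k=n-2l-2j$ with $j\ge0$ fixed. The function
$e^{-x}\sinh(x)/x$ is decreasing, so \eqref{eq:bk} and \eqref{eq:Ca} give
\[
\frac{b_k^2}{b_{k-1}^2}\ge(1-o(1))\frac{M-k}{M-k+1}\ge(1-o(1))\frac{j+1}{j+2}.
\]
Therefore $P_{n-2l-2j}(0)^2\ge(1-o(1))P_{n-2l}(0)^2/(j+1)$. On the other hand,
$\sum_{k=0}^NP_k(0)^2=1$, since $0$ is a node of weight one. The harmonic series diverges, so
$P_{n-2l}(0)\to0$.
\end{proof}

\begin{proposition}\label{prop:norms}
For $N\ge n\ge1$, with both even in the case of $\Rdb$,
\[
\|\R\|^2\asymp e^{2L}\Big(1+\frac N{1+L}\Big)\Big(1+\frac n{1+L}\Big),\qquad
\|\Rdb\|^2\asymp N\Big(1+\frac n{1+L}\Big).
\]
If $L$ stays bounded and $n\to\infty$, then $\|\R\|\sim\sqrt{nN/2}\,\|\mathcal E_L\|$. If
$L\to\infty$, then
\[
\|\R\|\sim e^L\big((1-e^{-2L/N})(1-e^{-4L/n})\big)^{-1/2}.
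\]
\end{proposition}
\begin{proof}
Put $x=L(1-i/N)\in[0,L]$ and $z=2Lj/n\in[0,2L]$, so that $e^{-L}R_{i,j}=e^{-x-z+xz/L}$. We have
$0\le xz/L\le\min\{z,2x\}\le\frac23(x+z)$. Thus $e^{-L}\R$ lies entrywise between the rank-one
matrices $(e^{-x-z})$ and $(e^{-(x+z)/3})$. The spectral norm is monotone on nonnegative
matrices, so summing geometric series gives the first estimate.

The difference between $e^{-L}\R$ and $(e^{-x-z})$ has entries $O(L^{-1}e^{-(x+z)/4})$. This
gives the limit for $L\to\infty$. For bounded $L$, the step-function kernels defined by $\R$
approximate $e^{Lst}$ in $L^2$, which gives the other limit.

Finally, $e^{-2\eta ij}\le R^{\mathrm{db}}_{i,j}\le2e^{-2\eta ij}$. All entries in the columns
$j\le n/L$ are at least $e^{-1}$, which proves the lower bound. The part of $(e^{-2\eta ij})$
with $i,j\ge1$ has a Gram matrix with entries at most $1/(2\eta(j+k))$. By Hilbert's
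inequality, this Gram matrix has norm at most $\pi/(2\eta)$. Adding the zeroth row and column
gives $\|\Rdb\|^2\lesssim N+nN/L$. Together with the trivial bound $\|\Rdb\|^2\lesssim nN$,
this proves the upper bound.
\end{proof}

\end{document}
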